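# Counting and Finding Local Optima in Ordering-Based Bayesian Network Structure Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bayesian Network Structure Learning (BNSL), one seeks a DAG on $n$ variables whose parent sets have maximum total score. A common heuristic modifies a topological ordering until no nearby ordering is better. Grüttemeier, Komusiewicz, and Morawietz determined the parameterized complexity of one such step for four distances. We ask how many local optima these distances leave and how hard it is to find one. If parent sets have size at most $c$, then *every* instance has $\Omega(n!/n^{cr})$ orderings that cannot be improved by $r$ inversions, even if $r$ inversions are allowed in each of many disjoint windows. This bound is tight for all fixed $c$ and $r$. Moreover, such an ordering can be computed in FPT time for $c+r$, for arbitrary scores. For insertions and swaps, in contrast, the local optimum may be unique, and finding one is PLS-complete for $c=2$ and $r=1$.

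## 1 Introduction

A Bayesian network describes the dependencies among random variables by a directed acyclic graph (DAG). To learn this graph from data, one assigns scores to the candidate parent sets of each variable and looks for a DAG of maximum total score. This task, Bayesian Network Structure Learning (BNSL), is NP-hard even for parent sets of size two [3].

The task becomes easy once a topological ordering is fixed. Teyssier and Koller [17] therefore proposed to bound the parent set size by a constant and to improve an ordering by *inversions*, that is, by exchanging consecutive vertices. Later heuristics use larger neighborhoods, for example *insertions* of a vertex at an arbitrary position [1, 10, 14]. Grüttemeier, Komusiewicz, and Morawietz [7] allow $r$ operations per step. They show that one step is W[1]-hard with respect to $r$ for insertions and for swaps. For inversions they give a randomized algorithm with running time $2^{O(\sqrt r\log r)}\cdot\mathrm{poly}(|I|)$. They obtain the same bound for their *inversion-window distance*, which permits $r$ inversions in each of arbitrarily many disjoint windows.

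These results concern a single step, as do those of Ordyniak and Szeider [13] for arc modifications. The purpose of a larger neighborhood, however, is to eliminate local optima. We therefore ask how many local optima must remain, and how hard it is to find one.

We are not aware of earlier work on these questions for orderings of Bayesian networks. Nielsen et al. [12] study the local optima of a search over equivalence classes of DAGs. For other problems, local optima can be found in FPT time with respect to the number of distinct weights [6] or the vertex cover number of the constraint graph [9]. We restrict neither the scores nor the graph of candidate arcs.

**Our Results.** Let $c$ bound the size of the parent sets. The last two columns of the table summarize our results, where the $\Theta$-notation is for fixed $c,r\ge1$.

| Distance | One step [7] | Minimum number of local optima | Finding a local optimum |
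|---|---|---|---|
| Insert, swap | W[1]-hard for $r$ | $1$ | PLS-complete for $c=2$, $r=1$ |
| Inversions, inversion-window | FPT for $r$ | $\Theta(n!/n^{cr})$ | FPT for $c+r$ |

The second row is our main result. An inversion-window neighborhood contains exponentially many orderings, yet an inverse polynomial fraction of all orderings is locally optimal on every instance. As a consequence, almost all local optima resemble random orderings. For example, they reverse about half of the arcs of any given connected network of bounded degree. The lower bound and the algorithm also hold for the weighted generalization of BNSL from [7]. The constants in our proofs are large, so the results are asymptotic.

We construct the local optima from back to front. The underlying averaging argument comes from backwards analysis and random sampling in computational geometry [4, 16]. We add a potential function that yields the exact exponent $cr$, and a method for handling the beginning of the ordering, where averaging fails.

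## 2 Preliminaries

**Orderings.** Let $N$ be a set of $n$ vertices and let $[i,j]:=\{i,\dots,j\}$. For an ordering $\tau=(v_1,\dots,v_n)$ we write $S_i:=\{v_1,\dots,v_i\}$, where $S_i=\emptyset$ for $i\le0$ and $S_i=N$ for $i\ge n$. The set of vertices before $v$ is $\mathrm{pred}_\tau(v)$. The restriction of $\tau$ to a set $S$ is $\tau[S]$, and a dot denotes concatenation.

**Distances.** We use the following distances from [7].

- $\mathrm{Insert}(\tau,\sigma)$ is the least number of single-vertex relocations that turn $\tau$ into $\sigma$.
- $\mathrm{Swap}(\tau,\sigma)$ is the least number of exchanges of two arbitrary vertices that do so.
- $\mathrm{Inv}(\tau,\sigma)$ is the number of *inverted pairs*, that is, pairs ordered differently by $\tau$ and $\sigma$.
- $\mathrm{InvWin}(\tau,\sigma)$ is the least $r$ such that the positions can be cut into intervals, each of which holds the same vertices in both orderings and contains at most $r$ inverted pairs.
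- $\mathrm{Win}(\tau,\sigma)$ is the difference between the last and the first position at which the orderings differ, or $0$ if they are equal.

**Scores.** An instance $I$ of Weighted BNSL (W-BNSL) [7] consists of $N$, a budget $k\in\mathrm{poly}(|I|)$, and a list of triples $(P,s,\omega)$ for each $v\in N$. Here $P\subseteq N\setminus\{v\}$ is a parent set, $s\in\mathbb N_0$ is its score, given in binary, and $\omega\in\mathbb N_0$ is its weight. Every list contains the empty parent set with weight zero. BNSL is the case in which all weights are zero.

Let $f_v(S,\omega)$ be the largest score of a parent set $P\subseteq S$ of $v$ with weight $\omega$, or $-\infty$ if there is none. We write $f_v(S)$ for the vector of these values and compare vectors entrywise. Note that $f_v$ is monotone in $S$. The best network with topological ordering $\tau$ has score

$$\mathrm{score}(\tau):=\max\Big\{\sum_{v}f_v(\mathrm{pred}_\tau(v),\omega_v)\ \Big|\ \sum_v\omega_v\le k\Big\},$$

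which can be computed in polynomial time [7]. For a distance $d$, an ordering $\tau$ is *$(d,r)$-optimal* if no $\sigma$ with $d(\tau,\sigma)\le r$ has a larger score.

For a vertex $v$, take the largest size of a parent set of each occurring weight and add these sizes. The instance has *parent bound* $c$ if this sum is at most $c$ for every $v$. For BNSL, this just means that all parent sets have size at most $c$. Throughout, $c,r\ge1$.

Sort each list by nonincreasing score, breaking ties once and for all. Given $S\subseteq N$, select for each weight the first parent set of $v$ of that weight that lies in $S$, if there is one. Let $B_v(S)$ be the union of the selected sets. Then $B_v(S)\subseteq S\setminus\{v\}$ and $|B_v(S)|\le c$.

**Lemma 1.** *If $B_v(S)\subseteq S'\subseteq S$, then $B_v(S')=B_v(S)$ and $f_v(S')=f_v(S)$.*

*Proof.* All selected sets remain available in $S'$, and no new set becomes available. ∎

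**Complexity.** An algorithm runs in *FPT time* for a parameter $p$ if it takes $g(p)\cdot\mathrm{poly}(|I|)$ time for a computable function $g$. For the class PLS we refer to [8]. A PLS-reduction maps instances forward and solutions backward in polynomial time, such that local optima are mapped to local optima. In Max-Cut/Flip, one is given a graph $(V,E)$ with positive integer edge weights $w$. The task is to find a cut whose weight cannot be increased by moving one vertex to the other side. This problem is PLS-complete [15].

## 3 Local Optima for Insert and Swap Distances

We begin with the two operations that can move a vertex far. They serve as the point of comparison for our main result.

**Theorem 2.** *Let $d\in\{\mathrm{Insert},\mathrm{Swap}\}$ and let $r\ge1$ be fixed. Finding a $(d,r)$-optimal ordering is PLS-complete for BNSL with parent bound two. For every $n$, some instance with parent bound one has exactly one $(d,r)$-optimal ordering.*

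*Proof.* The neighborhoods have size $n^{O(r)}$, which gives membership in PLS. Since $(d,r)$-optimal orderings exist and are $(d,1)$-optimal, it suffices to consider $r=1$. We reduce from Max-Cut/Flip. We describe the score of each vertex as a function of its predecessors. In both constructions, this function is monotone and its value is attained on a subset of at most two predecessors, so parent sets of size two suffice.

*Insertions.* As in the W[1]-hardness proof of [7], a vertex of $V$ is selected by moving it in front of a rigid chain. The chain $a_1,\dots,a_q$ consists of a vertex $a_x$ for each $x\in V$, followed by a vertex $a_e$ for each $e\in E$, followed by a vertex $z$. We award the following bonuses.

- The vertex $a_x$ gets $1$ if $x$ precedes it.
- The vertex $a_e$ gets $2w(e)$ if an endpoint of $e$ precedes it.
- A vertex $x\in V$ gets $1+\sum_{e\ni x}w(e)$ if $z$ precedes it.

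Let $H$ exceed the sum of all bonuses. For $j\ge2$, the vertex $a_j$ additionally gets $(q+1-j)H$ if $a_{j-1}$ precedes it.

Consider a local optimum. If some $a_j$ preceded $a_{j-1}$, then moving it directly behind $a_{j-1}$ would gain $(q+1-j)H$ and lose less than $(q-j)H+H$. Hence the chain is in order. Let $X$ be the set of vertices of $V$ before $z$. Every $x\in X$ precedes $a_x$, since otherwise moving $x$ to the front would be an improvement.

In every ordering with these two properties, the bonuses sum to $|V|+2w(E)$ plus the weight of the cut $(X,V\setminus X)$. Moving a vertex of $V$ to the front or to the end preserves both properties. Thus the cut is locally optimal.

*Swaps.* Let $V=[1,p]$. For each $x\in V$ create two *twins* $x^+,x^-$ of *rank* $x$. For each edge $e=\{x,y\}$ create vertices $e^+,e^-$, and give these edge vertices the distinct ranks $p+1,\dots,q$. The vertex $e^+$ gets a bonus $w(e)$ if $x^+$ or $y^+$ precedes it. The vertex $e^-$ gets this bonus if $x^-$ or $y^-$ precedes it.

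Let $H>\max\{pq,2w(E)\}$. Consider a vertex of rank $j$. Let $\mu$ be the largest rank among its predecessors and $\rho$ the largest such rank below $j$, each being $0$ if there is none. Apart from bonuses, the vertex scores $H^{q+2-j}(j-1)+H\mu$ if a twin of it precedes it, and $H^{q+2-j}\rho$ otherwise.

Let $\rho_j$ be the value of $\rho$ for the earliest vertex of rank $j$. Let $M$ be the sum of $\mu$ over the later twins. Up to an additive constant, the score of an ordering has the base-$H$ digits $\rho_1,\dots,\rho_q,M$, followed by the total bonus.

Suppose that $\ell\le q$ is the first position whose vertex $y$ does not have rank $\ell$. Swap $y$ with the earliest vertex $a$ of rank $\ell$. This leaves $\rho_1,\dots,\rho_\ell$ unchanged.

- If $y$ has rank $j>\ell$, then $\rho_j$ increases from $\ell-1$ to at least $\ell$, and no earlier digit decreases.
- If $y$ has rank below $\ell$, then its twin stays in front of position $\ell$. Hence no vertex other than $a$ loses a rank among its predecessors. No $\rho_j$ decreases, and $M$ increases because of $y$.

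A local optimum therefore starts with the ranks $1,\dots,q$. All such orderings agree in all digits but the last. The last digit is $w(E)$ plus the weight of the cut given by the signs of the first $p$ vertices. Swapping two twins moves one vertex across this cut, so the cut is locally optimal.

*Uniqueness.* For insertions, use only a chain of length $n$. For swaps, use $n$ vertices of distinct ranks. Omit all bonuses. The parent bound is then one, and the arguments above force the entire ordering. ∎

For BNSL with parent bound one, even a global optimum can be found in polynomial time by computing an optimum branching [5].

## 4 Local Optima for Inversions and Inversion-Window Distances

We treat the remaining distances together by means of a larger neighborhood, which is known from the traveling salesperson problem [2].

**Definition 3.** An ordering $\sigma$ is an *$r$-shuffle* of $\tau=(v_1,\dots,v_n)$ if $v_i$ precedes $v_j$ in $\sigma$ whenever $j>i+r$. The ordering $\tau$ is *$r$-stable* if none of its $r$-shuffles has a larger score.

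Every $r$-shuffle satisfies

$$S_{i-r-1}\subseteq\mathrm{pred}_\sigma(v_i)\subseteq S_{i+r}.\tag{1}$$

**Lemma 4.** *An $r$-stable ordering is $(d,r)$-optimal for each $d\in\{\mathrm{Inv},\mathrm{InvWin},\mathrm{Win}\}$.*

*Proof.* Let $d(\tau,\sigma)\le r$ and let $v_i,v_j$ with $i<j$ be an inverted pair. We show that $j-i\le r$. For Win, both positions lie between the first and the last changed position. For the other two distances, each vertex between $v_i$ and $v_j$ forms an inverted pair with at least one of them. Together with the pair $v_i,v_j$, this gives at least $j-i$ inverted pairs inside a single window. ∎

Call position $i$ *quiet* if $v_j\notin B_{v_i}(S_j)$ for all $j\in[i+1,\min\{i+r,n\}]$. Applying Lemma 1 for decreasing $j$ shows that a quiet position satisfies

$$f_{v_i}(S_{i+r})=f_{v_i}(S_{i-1}).\tag{2}$$

Thus, a vertex at a quiet position gains nothing from any $r$-shuffle. We first make all positions quiet except for a bounded number at the front. Afterwards we deal with the front.

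An *$i$-suffix* is a sequence $(v_{i+1},\dots,v_n)$ of distinct vertices. It determines the sets $S_i,\dots,S_n$ and the sets

$$C_j:=\{v\in S_{j-1}\mid v_j\in B_v(S_j)\}\qquad(i<j\le n).$$

Put $C_j:=\emptyset$ for $j>n$. A position $a$ is quiet if and only if $v_a\notin C_{a+1}\cup\dots\cup C_{a+r}$. The suffix is *quiet* if all its positions are quiet. Its *load* is

$$L:=\sum_{\ell=1}^r(r+1-\ell)\,|C_{i+\ell}|.$$

**Proposition 5.** *Let $K\ge2r(cr+1)$ be an integer with $u:=2K\le n$. Every instance with parent bound $c$ has at least $n!/(u!\,n^{cr})$ quiet $u$-suffixes of load less than $K$. One of them can be computed in polynomial time.*

*Proof.* *Intuition.* On average over the choice of $v_j$, the set $C_j$ has at most $c$ elements. So about $cr$ vertices should be forbidden at each position. A single choice may nevertheless forbid almost all vertices. We therefore discount each suffix by its load, which bounds the number of future choices that it forbids.

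*Notation.* The *slack* of an $i$-suffix is $\varphi:=\max\{0,i-K-L\}$. An *extension* of the suffix is obtained by prepending one vertex.

**Claim 1.** *Let $i>u$. The slacks of the quiet extensions of a quiet $i$-suffix with slack $\varphi$ sum to at least*

$$i\cdot\frac{i-K-1-cr}{i-K}\cdot\varphi .$$

*Proof.* We may assume that $\varphi=i-K-L\ge1$. Let $\Delta:=\sum_{\ell=1}^r|C_{i+\ell}|$, so that $L/r\le\Delta\le L$. At least $i-\Delta$ vertices of $S_i$ give a quiet extension.

For $v\in S_i$, let $\delta(v)$ be the number of $x\in S_i$ with $v\in B_x(S_i)$. Then $\sum_v\delta(v)\le ci$. Prepending $v$ gives load $L-\Delta+r\delta(v)$, and hence slack at least $\varphi-1+\Delta-r\delta(v)$. Since $\varphi-1+\Delta\ge0$, the sum in question is at least

$$
\begin{aligned}
(i-\Delta)(\varphi-1+\Delta)-cri
&=i\varphi-(cr+1)i+\Delta(K+1+L-\Delta)\\
&\ge i\varphi-(cr+1)i+KL/r\\
&\ge i\varphi-(cr+1)(i-2L).
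\end{aligned}
$$

From $i>2K$ we obtain $i-2L\le i-\frac{iL}{i-K}=\frac{i\varphi}{i-K}$. Substituting this proves the claim. ◇

*Counting.* Let $w_i$ be the total slack of all quiet $i$-suffixes, divided by $i-K$. The empty suffix gives $w_n=1$. By Claim 1,

$$w_{i-1}\ge i\Big(1-\frac{cr}{i-K-1}\Big)w_i\qquad(u<i\le n).$$

Since $K>cr$, all factors are positive, and

$$w_u\ge\frac{n!}{u!}\prod_{j=K}^{n-K-1}\frac{j-cr}{j}
=\frac{n!}{u!}\cdot\frac{\binom{K-1}{cr}}{\binom{n-K-1}{cr}}
\ge\frac{n!}{u!\,n^{cr}}.$$

Each quiet $u$-suffix contributes at most $1$ to $w_u$, and it contributes $0$ unless its load is less than $K$.

*Algorithm.* Start with the empty suffix and repeatedly choose a quiet extension with positive slack. Claim 1 guarantees that this is possible until $u$ vertices remain. ∎

The first positions cannot be made quiet in general, because the first vertex may profit from every other vertex. Instead, we order the front optimally. The difficulty is that this may put any of its vertices next to the quiet part. We separate the two parts by a random buffer. From now on, let

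$$m:=\sum_{j=0}^{c}\binom{2r}{j},\quad h:=4r+4,\quad t:=8r^2mh,\quad u:=16c^2t^2,\quad K:=u/2.\tag{3}$$

These values satisfy $K\ge2r(cr+1)$, $t\ge r$, and $u-t\ge2r$.

**Proposition 6.** *In an instance with parent bound $c$, every quiet $u$-suffix $\eta$ of load $L<K$ can be completed to an $r$-stable ordering. A completion can be computed in $2^{O(u\log u)}\cdot\mathrm{poly}(|I|)$ time.*

*Proof.* *Intuition.* The optimal ordering of the front depends on the vertex set of the buffer, but not on the order inside the buffer. We show that only few buffer vertices can be useful to the end of the front, however the front is ordered. A random order of the buffer keeps these vertices out of reach.

*Construction.* Let $U:=S_u$. Choose a sequence $\beta=(v_{u-t+1},\dots,v_u)$ of distinct vertices of $U$ uniformly at random. Let $T$ be its vertex set, let $R$ be the set of its first $r$ vertices, and let $F:=U\setminus T$.

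For each possible set $T$, fix an ordering $\beta_T$ of $T$. Also fix an ordering $\pi_T$ of $F$ that maximizes $\mathrm{score}(\pi_T\cdot\beta_T\cdot\eta)$. Let $X$ be the set of the last $2r$ vertices of $\pi_T$. Our candidate is

$$\tau:=\pi_T\cdot\beta\cdot\eta.$$

For $v\in U$ and $Y\subseteq U$ with $|Y|\le2r$, define $Z(v,Y)\subseteq T$ as follows. Start with $Z=\emptyset$. While $B_v(U\setminus(Y\cup Z))$ meets $T$, add the least vertex of the intersection to $Z$, with respect to a fixed order of $N$. On termination,

$$B_v\big(U\setminus(Y\cup Z(v,Y))\big)\subseteq F\setminus Y.\tag{4}$$

Let $Z^*$ be the union of the sets $Z(v,Y)$ over all $v\in X$ and all $Y\subseteq X$ with $|X\setminus Y|\le c$. The sets $X$, $Z(v,Y)$, and $Z^*$ depend only on $T$.

**Claim 2.** *With positive probability, all of the following hold.*

1. *We have $v_i\notin C_j$ whenever $i\le u<j\le i+r$.*
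2. *We have $B_v(U)\subseteq F$ for all $v\in T$.*
3. *We have $|Z(v,Y)|<h$ for all $v\in U$ and all $Y\subseteq U$ with $|Y|\le2r$.*
4. *We have $R\cap Z^*=\emptyset$.*

*Proof.* For $j=u+\ell$, Property 1 concerns $r+1-\ell$ positions, each holding a uniformly random vertex of $U$. It thus fails with probability at most $L/u<1/2$. Property 2 fails with probability at most $t(t-1)c/(u-1)\le ct^2/u\le1/16$.

For Property 3, fix $v$ and $Y$. If $|Z(v,Y)|\ge h$, then $T$ contains a sequence $z_1,\dots,z_h$ with

$$z_j\in B_v\big(U\setminus(Y\cup\{z_1,\dots,z_{j-1}\})\big)\quad\text{for all }j.$$

There are at most $c^h$ such sequences in $U$. They do not depend on $T$, and each consists of distinct vertices. Hence $T$ contains one with probability at most $(ct/u)^h\le u^{-h/2}=u^{-2r-2}$. There are at most $u^{2r+1}$ pairs $(v,Y)$, so Property 3 fails with probability at most $1/u\le1/16$.

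Finally, condition on a set $T$ with Property 3. Then $Z^*$ is fixed and has at most $2rmh$ elements, while the order of $T$ is still uniformly random. So $R$ meets $Z^*$ with probability at most $2rmh\cdot r/t=1/4$. The four bounds sum to less than $1$. ◇

Fix a sequence $\beta$ with these properties.

**Claim 3.** *For all $v\in X$ and $Y\subseteq X$, we have $f_v((F\cup R)\setminus Y)=f_v(F\setminus Y)$.*

*Proof.* Let $P:=B_v((F\cup R)\setminus Y)$. By Lemma 1, it suffices to show that $P\subseteq F$. Put $Y':=X\setminus P$. Then $Y\subseteq Y'$ and $|X\setminus Y'|\le c$, and Lemma 1 gives $B_v((F\cup R)\setminus Y')=P$.

Let $W:=U\setminus(Y'\cup Z(v,Y'))$. By (4) and Property 4,

$$B_v(W)\subseteq F\setminus Y'\subseteq(F\cup R)\setminus Y'\subseteq W.$$

Lemma 1 now yields $P=B_v(W)\subseteq F$. ◇

*Correctness.* By Property 2 and Lemma 1, each $v\in T$ has the same $B_v(S)\subseteq F$ and the same $f_v(S)$ for all $S$ with $F\subseteq S\subseteq U$. This has two consequences.

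First, the order of the buffer does not affect the score. Hence $\pi_T$ also maximizes $\mathrm{score}(\pi\cdot\beta\cdot\eta)$ over all orderings $\pi$ of $F$. Second, $v_j\notin B_{v_i}(S_j)$ for $u-t<i<j\le u$. Together with Property 1 and the quietness of $\eta$, this shows that all positions after $F$ are quiet.

Let $\sigma$ be an $r$-shuffle of $\tau$, and let $\tau':=\sigma[F]\cdot\beta\cdot\eta$. We show for every vertex $v=v_i$ that

$$f_v(\mathrm{pred}_\sigma(v))\le f_v(\mathrm{pred}_{\tau'}(v)).$$

- If $i\le|F|-r$, then $\mathrm{pred}_\sigma(v)\subseteq F$ by (1), so the two predecessor sets are equal.
- If $|F|-r<i\le|F|$, let $Y:=F\setminus\mathrm{pred}_\sigma(v)$. By (1), we have $Y\subseteq X$ and $\mathrm{pred}_\sigma(v)\subseteq(F\cup R)\setminus Y$. Since $\mathrm{pred}_{\tau'}(v)=F\setminus Y$, the inequality follows from Claim 3.
- If $i>|F|$, then $\mathrm{pred}_{\tau'}(v)=S_{i-1}$, and the inequality follows from (1) and (2).

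These inequalities hold for each weight separately. Therefore $\mathrm{score}(\sigma)\le\mathrm{score}(\tau')\le\mathrm{score}(\tau)$, and $\tau$ is $r$-stable.

*Running Time.* Try all of the at most $u^t$ sequences $\beta$. For each, find $\pi_T$ by enumeration and test the four properties. This takes $2^{O(u\log u)}\cdot\mathrm{poly}(|I|)$ time. ∎

Combining the two propositions gives our main theorem.

**Theorem 7.** *Let $d\in\{\mathrm{Inv},\mathrm{InvWin},\mathrm{Win}\}$ and let $u=u(c,r)$ be as in (3). Every instance of W-BNSL with parent bound $c$ has at least*

$$\frac{n!}{u!\;n^{cr}}$$

*orderings that are $(d,r)$-optimal. One of them can be computed deterministically in $2^{O(u\log u)}\cdot\mathrm{poly}(|I|)$ time.*

*Proof.* If $n\le u$, the bound is at most $1$, and we find a best ordering by enumeration. Otherwise, apply Propositions 5 and 6. Distinct suffixes have distinct completions, and each completion is $(d,r)$-optimal by Lemma 4. ∎

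Since $m\le\min\{4^r,(2r+1)^c\}$, the number $u$ is polynomial in either of $c$ and $r$ when the other is fixed.

By Theorem 7, a property that fails for only an $o(n^{-cr})$ fraction of all orderings holds for almost all local optima. We give one example. An arc $(x,y)$ is *reversed* by an ordering if $y$ precedes $x$.

**Corollary 8.** *Fix $c$, $r$, and $d\in\{\mathrm{Inv},\mathrm{InvWin},\mathrm{Win}\}$. Take any instance with parent bound $c$ and any DAG $(N,A)$. For all but an $O(1/n)$ fraction of the $(d,r)$-optimal orderings, the number of reversed arcs of $A$ differs from $|A|/2$ by at most*

$$\lambda:=\Big(\tfrac12(cr+1)\ln n\cdot\sum_{v\in N}\deg(v)^2\Big)^{1/2}.$$

*Proof.* Assume $A\neq\emptyset$. Generate a uniformly random ordering by sorting independent uniform keys. The expected number of reversed arcs is $|A|/2$, and changing the key of $v$ changes this number by at most $\deg(v)$. By McDiarmid's inequality [11], a deviation larger than $\lambda$ has probability at most $2\exp(-2\lambda^2/\sum_v\deg(v)^2)=2n^{-cr-1}$. By Theorem 7, the deviating orderings make up at most a fraction $2\,u!/n$ of the local optima. ∎

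For a connected DAG of bounded degree, we have $|A|\ge n-1$ and $\lambda=O(\sqrt{n\log n})$. We may also take the transitive tournament of a globally optimal ordering. Then almost all local optima have inversions distance $(1/4+o(1))n^2$ from that ordering, just as a random ordering does.

## 5 Limits of the Construction

We now show that the exponent $cr$ is best possible.

**Theorem 9.** *Fix $c$, $r$, and $d\in\{\mathrm{Inv},\mathrm{InvWin},\mathrm{Win}\}$. For every $n$, there is an instance of BNSL with parent bound $c$ that has $O(n!/n^{cr})$ orderings that are $(d,r)$-optimal.*

*Proof.* Place the vertices $0,\dots,n-1$ clockwise on a circle. Give each parent set $P$ of $v$ with $|P|\le c$ the score $\sum_{x\in P}\big(n-((x-v)\bmod n)\big)$. If $v$ has at least $c$ predecessors, then its unique best parent set consists of the first $c$ of them in clockwise direction from $v$.

Let $a_i$ be the number of $i$-suffixes that occur in $(d,r)$-optimal orderings. Assume that $n$ is large, and let $2cr\le i\le n-r$. Call an $i$-suffix *spread* if, on the circle restricted to $S_{i+r}$, each of $v_{i+1},\dots,v_{i+r}$ is directly followed by $2c$ vertices of $S_i$. In that case, these $r$ vertices cut $S_i$ into $r$ gaps of size at least $2c$.

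Consider an ordering with a spread $i$-suffix in which $v_i$ is among the last $c$ vertices of a gap. Move $v_i$ directly behind $v_{i+r}$. The new ordering has distance at most $r$ for each of the three distances. The score of $v_i$ increases, since its best parent set now contains the vertex that ends its gap. Each of $v_{i+1},\dots,v_{i+r}$ keeps its best parent set, which consists of the first $c$ vertices of a gap. No other vertex is affected, so the ordering was not $(d,r)$-optimal. Thus a spread suffix leaves at most $i-cr$ choices for $v_i$.

If an $i$-suffix is not spread, then one of $v_{i+1},\dots,v_{i+r}$ is among the $2c$ clockwise successors of another in $S_{i+r}$. Each $(i+r)$-suffix is therefore contained in at most $2cr^2(i+r)^{r-1}$ such $i$-suffixes. Each of them leaves at most $i$ choices for $v_i$. Hence

$$a_{i-1}\le(i-cr)\,a_i+2c^2r^3(i+r)^{r-1}a_{i+r}.$$

Put $y_i:=(i-cr)!\,a_i$. The quotient $(i+r-cr)!/(i-1-cr)!$ has $r+1$ factors, each at least $i/2$. So there is a constant $\gamma=\gamma(c,r)$ with

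$$y_{i-1}\le y_i+\gamma i^{-2}y_{i+r}\le(1+\gamma i^{-2})\max_{j\ge i}y_j .$$

For $j\in[n-r,n]$, the bound $a_j\le n!/j!$ gives $y_j=O(n!/n^{cr})$. Since $\prod_i(1+\gamma i^{-2})$ converges, we obtain $y_{2cr}=O(n!/n^{cr})$. The number of $(d,r)$-optimal orderings is at most $(2cr)!\,a_{2cr}=O(n!/n^{cr})$. ∎

The count in Theorem 7 also needs the parent bound. A polynomial number of parent sets is not enough.

**Proposition 10.** *For every $n$, there is an instance of BNSL with $O(n^2)$ parent sets and exactly one $(\mathrm{Inv},1)$-optimal ordering.*

*Proof.* Let $N=[1,n]$. For $0\le\ell<j$, give vertex $j$ the parent set $[1,\ell]$ with score $\ell$. In an ordering other than $(1,\dots,n)$, let $\ell$ be the least vertex that is not at its own position. The vertex directly before $\ell$ is some $j>\ell$. Exchanging the two increases the score of $j$ and changes no other score. ∎

Finally, Theorem 7 does not bound the number of steps of hill climbing. Take $p$ pairs $(a_j,b_j)$, each on two consecutive positions, and let $b_j$ score $2^j$ if $a_j$ precedes it. Suppose that pair $j\ge3$ is in the wrong order and all lower pairs are in the right order. Reversing the pairs $j$, $j-1$, and $j-2$ is an improving step. We may then repair pair $j-2$ and afterwards pair $j-1$ in the same manner. The number of steps grows at least like the Fibonacci numbers, although $c=1$ and $r=3$.

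## 6 Conclusion

For bounded parent sets, we determined the minimum number of local optima, up to a constant factor, and the complexity of finding one, for all four distances of [7]. The two distances that admit an FPT step leave an inverse polynomial fraction of all orderings locally optimal. For them, local optimality alone says little about the quality of an ordering. This supports combining inversions with insertions, as is done in the experiments of [7].

Several questions remain. Hill climbing does not sample local optima uniformly, so it would be interesting to know whether Corollary 8 has an analogue for hill climbing from a random start. Our algorithm also ignores any initial ordering. Can one efficiently find a local optimum that is at least as good as a given ordering? Finally, we do not know whether finding an $(\mathrm{Inv},1)$-optimal ordering is PLS-complete for unbounded parent sets, or whether $u$ can be made polynomial in $c+r$.
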